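# Exact Privacy–Distortion Design over All Channels on the Line: Every $\delta$ at $\varepsilon=0$ and Intervals of $\delta$ for $0<\varepsilon<\ln 4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider real-valued channels that keep inputs at distance at most $H$ $(\varepsilon,\delta)$-indistinguishable. Their least worst-case mean absolute error is known exactly when $\delta=0$. We determine it for $\delta>0$ in two settings, with no assumption on the form of the channel. For $\varepsilon=0$ we solve the problem at every $\delta\in(0,1)$. When $\delta\le1/2$, an optimal noise is a uniform density plus finitely many nested combs, and the number of combs in the construction is unbounded as $\delta$ varies. For $0<\varepsilon<\ln4$ we solve it on an infinite sequence of intervals of $\delta$ that accumulate at zero. There an optimal noise is a truncated staircase plus one comb. On a logarithmic scale, the fraction of small $\delta$ covered by these intervals tends to one half as $\varepsilon\to0$. Whenever a comb is present, no symmetric unimodal noise is optimal. Each converse comes from a dual certificate that uses a continuum of separations. The remaining parameters are left open.

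## I. Introduction

Zamani, Sadeghi, and Skoglund [1] ask how accurately a point on a line can be reported when inputs within range $H$ must be hard to distinguish. They answer exactly for randomized response on a bounded window, a family with two free parameters. The underlying design problem has no such restriction: it asks for the least distortion of any private channel. Equivalently, it asks for the best noise to add to a scalar query of sensitivity $H$.

Under pure privacy the answer is the staircase mechanism [2], [3]. Under approximate privacy the literature offers asymptotically tight bounds, optima within classes of monotone noise, and numerical solutions [4]–[7]. An exact answer is difficult because every separation $h\le H$ has its own budget $\delta$. A unimodal noise exhausts only the budget at $h=H$. We show, in the settings below, how to spend the others optimally.

The first contribution is the complete privacy–distortion function at $\varepsilon=0$, for real inputs and absolute error. One scalar equation determines an optimal density. The uniform law, whose distortion is $H/(4\delta)$, is optimal exactly when $1/\delta$ is an even integer.

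The second contribution is the exact optimum for $0<\varepsilon<\ln4$ on infinitely many intervals of $\delta$. To our knowledge, these are the first exact solutions over all channels for real inputs when both privacy parameters are positive. The gaps between the intervals remain unsolved, although convexity determines the optimum there up to $O_\varepsilon(\delta)$.

The third contribution concerns structure. In every solved case that has a comb, each optimal noise has bounded support and exhausts its budget at almost every separation in an interval. This excludes all symmetric unimodal laws.

Section III gives the model and the converse method. Sections IV and V state the two solutions, and Section VI evaluates them. All proofs are in the appendix.

## II. Related Work and Positioning

The staircase mechanism is due to Geng and Viswanath [2] and to Soria-Comas and Domingo-Ferrer [3]. Geng and Viswanath [4] introduced linear-programming lower bounds for approximate privacy and proved near-optimality of uniform and Laplace noise in the high-privacy regime. Geng, Ding, Guo, and Kumar solved the $(0,\delta)$ problem for symmetric noise under a monotonicity condition [5]. Their optimizer is uniform with a possible atom at zero, and we use it for $\delta\ge1/2$. They also proved asymptotic optimality of truncated Laplace noise [6]. Awan and Ramasethu [8] give optimality results for integer noise at sensitivity one, where only one separation is constrained.

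The closest work is that of Selvi, Liu, and Wiesemann [7]. They formulate the unrestricted additive problem as an infinite linear program and compute converging upper and lower bounds. Their numerical solutions already show that non-monotone noise can help, and related multimodal designs appear in [9]. We solve the primal and dual problems analytically for the stated parameters. The sparse mechanisms of [1], [10] are exactly analyzed families, without a converse over all channels.

Our converse uses three existing ideas. Averaging over translations is the standard reduction to additive noise. Lemma 1 is a continuous supply–demand theorem in the spirit of Gale [11], proved with the Riesz rearrangement inequality [12]. Orienting a dual flow by a nested family of sets resembles the calibration of nonlocal perimeters [13].

## III. Relational Privacy and Dual Certificates

A Markov kernel $M$ from $\mathbb R$ to $\mathbb R$ is $(\varepsilon,\delta)$-private at range $H$ if
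$$M(A\mid x)\le e^\varepsilon M(A\mid x')+\delta$$
for all Borel sets $A$ and all $|x-x'|\le H$. Its distortion is $\sup_x\mathbb E|Y-x|$, where $Y\sim M(\cdot\mid x)$.

By scaling, the infimum of the distortion is $H\,D^*(\varepsilon,\delta)$. We set $H=1$ except when discussing integers. The defect of a noise law $P$ is
$$\Delta_P(h)=\sup_A\{P(A)-e^\varepsilon P(A+h)\}.$$
For a density $f$, it equals $\int[f(x)-e^\varepsilon f(x+h)]_+\,dx$. We use this formula for unnormalized $f$ as well. Adding noise $P$ is private exactly when $\Delta_P(h)\le\delta$ for all $|h|\le1$.

**Proposition 1.** Let $0<\delta<1$. If an $(\varepsilon,\delta)$-private channel has distortion $D$, then for every $\delta'>\delta$ some $(\varepsilon,\delta')$-private additive noise has $\mathbb E|Z|\le D$. Moreover, the optimal distortion $D_H$ over all range-$H$ channels from $\mathbb Z$ to $\mathbb Z$ satisfies
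$$H D^*(\varepsilon,\delta)-\tfrac14\le D_H\le H D^*(\varepsilon,\delta).$$

See Appendix A. The real problem thus determines the integer problem of [1] to within $1/4$.

We now describe the dual objects. A *kernel* is a bounded nonincreasing function $\lambda\ge0$ on $(0,G)$, with $G\le1$, extended by zero. Write
$$q(s)=\int_s^\infty\lambda,\qquad q_0=q(0),\qquad \mu=\int_0^\infty q.$$
A *routing* is a measurable function $g(x,y)\in[0,1]$ on the pairs with $0<x-y<G$. We say that the pair $(x,y)$ goes from $x$ to $y$. The outflow, inflow, and net inflow are
$$o(x)=\int g(x,y)\lambda(x-y)\,dy,\qquad i(y)=\int g(x,y)\lambda(x-y)\,dx,\qquad S=i-o.$$

**Proposition 2.** Given a kernel, a routing, and a measurable $\varphi:\mathbb R\to[0,\Lambda]$, put
$$B(x)=\varphi(x)+o(x)-e^\varepsilon\bigl(\varphi(x-1)+i(x-1)\bigr).$$
Suppose that $B(x)+B(-x)=\kappa-\min\{|x|,T\}$ almost everywhere. Then every noise law $P$ satisfies
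$$\mathbb E\min\{|Z|,T\}\ge\kappa-\sum_\pm\Bigl(\Lambda\Delta_P(\pm1)+\int\lambda(s)\Delta_P(\pm(1-s))\,ds\Bigr).\tag{1}$$
Consequently, $D^*(\varepsilon,\delta)\ge\kappa-2(\Lambda+q_0)\delta$ for all $\delta\in(0,1)$.

See Appendix B. The next lemma constructs routings on an interval $U$. A pair *enters* $U$ if only $y$ lies in $U$, and *leaves* $U$ if only $x$ does. We write $N^*$ for the decreasing rearrangement of $N$.

**Lemma 1.** Let $U$ be a bounded interval of length at least $G$. Let $N\ge0$ be bounded on $U$, with $\int_UN=\mu$ and
$$\int_0^wN^*\le\int_0^wq\qquad(0\le w\le|U|).\tag{2}$$
Condition (2) is automatic if $N$ is concave.

1. If $g=1$ on entering pairs and $g=0$ on leaving pairs, then $g$ can be chosen inside $U$ so that $S=N$ on $U$.
2. If $g=0$ on entering pairs and $g=1$ on leaving pairs, then $g$ can be chosen inside $U$ so that $S=-N$ on $U$.

See Appendix C.

## IV. Exact Design at $\varepsilon=0$

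The solutions are indexed by their support radius $T\ge1$. Write $T=k+t$ with $k$ an integer and $0\le t<1$. Put $s_j=1+2k+\dots+(2k)^{j-1}$, and let $\sigma\ge0$ be the unique solution of
$$\sigma=t^2+\frac12\sum_{j\ge1}k^{-j}[t-\sigma s_j]_+^2.\tag{3}$$
Define
$$b_j=[t-\sigma s_j]_+,\qquad a_j=\sum_{l\ge j}2^{l-j}b_l.$$
Only finitely many $b_j$ are positive. The $j$th *comb* is
$$C_j=\{x:\operatorname{dist}(x,\mathbb Z)\le a_j,\ |x|\le k+b_j\}.$$
Its teeth have half-width $a_j$, and its two outer teeth are clipped. Finally, set
$$\omega(T)=k^2+2kt+\sigma,\qquad
\delta(T)=\frac{1+\sum_jk^{-j}a_j}{2T+\sum_jk^{-j}(2ka_j+b_j)}.$$

**Theorem 1.** The map $T\mapsto\delta(T)$ is a decreasing bijection from $[1,\infty)$ onto $(0,1/2]$. At $\delta=\delta(T)$,
$$D^*(0,\delta)=T-\omega(T)\,\delta.$$
This value is attained by additive noise with density proportional to
$$f_T=2\cdot\mathbf 1_{[-T,T]}+\sum_{j\ge1}k^{-j}\mathbf 1_{C_j}.\tag{4}$$
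For $1/2\le\delta<1$, we have $D^*(0,\delta)=1-\delta$.

See Appendix D. The clipping is what makes the combs nest: shortening the outer teeth of one comb frees part of the privacy budget, and the next comb uses exactly that part.

**Corollary 1.** For $\delta\le1/2$, we have $D^*(0,\delta)\le1/(4\delta)$, with equality exactly when $1/\delta$ is an even integer. At odd integers,
$$D^*\Bigl(0,\frac1{2k+1}\Bigr)=\frac{k^2+\sqrt{k^2+k/2}}{2k+1}\qquad(k\ge1).$$
The number of combs of positive length in (4) tends to infinity as $\delta\uparrow1/(2k)$.

See Appendix E.

## V. Exact Design at Positive $\varepsilon$

Fix $0<\varepsilon<\ln4$. Write $\theta=e^{-\varepsilon}$ and $m_j=1+\theta+\dots+\theta^{j-1}$. Choose an integer $n$ with
$$\theta^n\le\min\{1/2,\ 1-e^\varepsilon/4\}.\tag{5}$$
For $p,\tau\in[0,1]$, put $L=(1+p)/2$ and
$$\psi(u)=\theta m_{n+1}u-m_{n+1}[u-p]_+-\theta^{n+1}[u-\tau]_+,\qquad0\le u\le L.$$
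This function is concave and has at most three linear pieces. For each $\tau$, there is a unique $p\in(0,1)$ such that
$$m_n\int_0^L[\psi]_+=m_{n+1}\int_0^L[-\psi]_+.\tag{6}$$
Take this $p$, let $G$ be the positive zero of $\psi$, and define
$$c=L-G,\qquad\gamma=1-L,\qquad T=\gamma+n+\tau,\qquad\kappa=\gamma+\theta m_n+\theta^{n+1}\tau.$$
Call $\tau$ *admissible* if $p\le\tau\le2c$.

**Theorem 2.** Let $0<\varepsilon<\ln4$, let $n$ satisfy (5), and let $\tau$ be admissible. Let $Z$ have density proportional to
$$f(x)=\theta^{\lceil|x|-\gamma\rceil}\bigl(m_n+\theta^n\mathbf 1\{\operatorname{dist}(x,\mathbb Z)\le c\}\bigr)\mathbf 1\{|x|\le T\},\tag{7}$$
and put $\delta=\Pr(Z>T-1)$. Then adding $Z$ is $(\varepsilon,\delta)$-private, and
$$D^*(\varepsilon,\delta)=\mathbb E|Z|=\kappa-\frac{2(T-\kappa)}{e^\varepsilon-1}\,\delta.$$
For each such $n$, the values of $\delta$ obtained in this way contain an interval of positive length. One admissible choice is
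$$\tau=p=\Bigl(2m_{n+2}+2\sqrt{\theta m_nm_{n+2}}-1\Bigr)^{-1}.\tag{8}$$

See Appendix F. The next statement measures the solved set and gives an expansion that also holds in its gaps.

**Corollary 2.** Fix $0<\varepsilon<\ln4$ and let $\bar p=\tanh(\varepsilon/4)$. The values of $\ln(1/\delta)$ covered by Theorem 2 have lower density at least
$$\frac1\varepsilon\ln\frac{1-(1-\theta)\bar p}{1-(1-\theta)(1-\bar p^2)/2}\tag{9}$$
in the positive half-line. This quantity tends to $1/2$ as $\varepsilon\to0$. As $\delta\downarrow0$ through all values,
$$D^*(\varepsilon,\delta)=\frac{e^{\varepsilon/2}}{e^\varepsilon-1}-\frac{2\delta\ln(1/\delta)}{\varepsilon(e^\varepsilon-1)}+O_\varepsilon(\delta).$$

See Appendix G. The certificates also constrain every other optimizer.

**Corollary 3.** Take the parameters of Theorem 1 with $T$ not an integer, or those of Theorem 2. There is $G>0$ such that every optimal additive noise $P$ is supported in $[-T,T]$ and satisfies $\Delta_P(\pm h)=\delta$ for almost every $h\in(1-G,1)$. No symmetric unimodal law is optimal, even if an atom at zero is allowed.

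See Appendix H.

## VI. Numerical Illustration

The table evaluates the formulas at $H=1$. The comparison is uniform noise for $\varepsilon=0$ and truncated Laplace noise [6] otherwise, at the same $(\varepsilon,\delta)$. The last two rows use (8) with $n=2$.

| $\varepsilon$ | $\delta$ | Radius $T$ | Combs | $D^*$ | Comparison |
|---|---|---|---|---|---|
| $0$ | $0.4061$ | $1.2$ | 2 | $0.6104$ | $0.6156$ |
| $0$ | $1/3$ | $1.5$ | 1 | $0.7416$ | $0.7500$ |
| $0$ | $1/5$ | $2.5$ | 1 | $1.2472$ | $1.2500$ |
| $\ln2$ | $0.0962$ | $2.598$ | 1 | $0.904$ | $0.936$ |
| $1$ | $0.0640$ | $2.629$ | 1 | $0.757$ | $0.801$ |

The bound (9) is approximately $0.46$, $0.33$, and $0.18$ at $\varepsilon=0.1$, $0.5$, and $1$, respectively.

## VII. Design Implications and Scope

The decomposition of the defect in [1] explains the combs. At separation exactly $H$, the teeth align and the whole defect is support leakage. At a slightly smaller separation, leakage falls and the misaligned teeth create overlap excess. The comb heights make these two changes cancel.

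Bounded support costs nothing in the cases of Corollary 3, since optimality forces it. The shape inside the support does matter. At fixed $\varepsilon>0$, the randomized response of [1] has distortion $H/(4\delta)+O(1)$, whereas the optimum stays bounded. That comparison already follows from [2]. The further gain from a comb is numerically small, and our results show that no channel can gain more.

The theorems concern absolute error on an unbounded line. They do not give the exact optimum for $\varepsilon\ge\ln4$, or for positive $\varepsilon$ and values of $\delta$ outside Theorem 2. For integer alphabets they retain the additive uncertainty in Proposition 1.

## VIII. Conclusion

We determined the least absolute distortion of any range-private channel on the real line for all $\delta$ at $\varepsilon=0$, and on intervals of $\delta$ for $0<\varepsilon<\ln4$. Combs equalize the privacy defect across separations, and routings prove that the resulting noise is optimal.

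## Appendix: Proofs

Identities between densities or flows are understood almost everywhere.

### A. Proof of Proposition 1

Take $X$ uniform on $[0,N]$, and let $P$ be the law of $Y-X$. Then $\mathbb E_P|Z|\le D$. Comparing the inputs $x$ and $x-h$ and changing variables gives
$$P(A)\le e^\varepsilon P(A+h)+\delta+e^\varepsilon/N\qquad(|h|\le1).$$
A large $N$ proves the first claim.

For the integer upper bound, round the output of a real channel to an adjacent integer without bias. This preserves privacy. It also preserves distortion at an integer input $x$, because $|y-x|$ is linear between consecutive integers.

For the lower bound, average an integer channel in the same way to obtain integer noise $Z$ with defect at most $\delta'$. Add independent uniform noise $U$ on $[-1/2,1/2]$. The defect at a real shift is a convex combination of the defects at the two adjacent integer shifts. Also, $\mathbb E|Z+U|\le\mathbb E|Z|+1/4$. Hence $HD^*(\varepsilon,\delta')\le D_H+1/4$. Mixing channels shows that $D^*$ is convex in $\delta$, and hence continuous on $(0,1)$. Let $\delta'\downarrow\delta$. ∎

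### B. Proof of Proposition 2

For a density $f$,
$$\int fB=\int\varphi(x)\bigl(f(x)-e^\varepsilon f(x+1)\bigr)dx+\iint g(x,x-s)\lambda(s)\bigl(f(x)-e^\varepsilon f(x+1-s)\bigr)dx\,ds.$$
This is at most $\Lambda\Delta_f(1)+\int\lambda(s)\Delta_f(1-s)\,ds$. Adding the same inequality for $f(-x)$ gives (1).

For a general law, convolve with a narrow uniform density and pass to the limit. Convolution increases no defect. Proposition 1 then gives the bound on $D^*$. ∎

### C. Proof of Lemma 1

We use the following case of the Riesz inequality [12, Theorem 3.7]. Among sets $A$ of a given finite measure, an interval maximizes $\iint_{A\times A}\lambda(|x-y|)$ when $\lambda\ge0$ is nonincreasing.

In part 1, the attainable functions $S|_U$ form a convex, weakly compact subset of $L^2(U)$. Each has integral $\mu$. By separation, it suffices to prove that
$$\sup_g\int_UwS\ge\int_UwN$$
for every bounded $w$ on $U$. Adding a constant, we may assume $w\ge0$. Extend $w$ by zero. The supremum is then
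$$\iint\lambda(s)[w(y)-w(y+s)]_+\,dy\,ds.$$
By decomposition into level sets, it suffices to treat $w=\mathbf 1_A$. The Riesz inequality bounds the last expression below by
$$\int\lambda(s)\min\{s,|A|\}\,ds=\int_0^{|A|}q\ge\int_AN.$$
Part 2 follows on replacing $g$ by $1-g$.

If $N$ is concave, so is $N^*$. Since $q$ is convex, $N^*-q$ is concave on $[0,|U|]$. It is nonnegative at the right endpoint and has integral zero. It is therefore first nonpositive and then nonnegative, which gives (2). ∎

### D. Proof of Theorem 1

Write $a=a_1$, $c=b_1$, and $\mu=\sigma-t^2$. Then
$$\omega=T^2+\mu,\qquad\mu=\tfrac12\sum_jk^{-j}b_j^2,\qquad a_j-b_j=2a_{j+1}.$$
If $t=0$, then $\sigma$ and all $b_j$ vanish. If $t>0$, the left side of (3) minus the right side is continuous and strictly increasing in $\sigma>0$. It changes sign on $(t^2,t)$. So $\sigma$ is unique, it is continuous in $t\in(0,1)$, and $c=t-\sigma>0$.

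**Step 1: parameter bounds.** For $t>0$, we claim that one of the following holds.

- Case I: $t+3a>1$ and $b_2=0$.
- Case II: $t+3a\le1$, $t<1/2$, and $a\le1/4$.

Suppose first that $b_2=0$. Then $a=c$ and $c+c^2/(2k)=t(1-t)$, so $a<1/4$. If $t\ge1/2$, then $9c/8\ge(1-t)/2$, which gives $t+3a>1$. This proves the claim when $b_2=0$.

Now suppose that exactly $J\ge2$ of the $b_j$ are positive, and put $m=2^J-1$. Then $t<1/s_J\le1/(2k+1)$ and
$$a=mt-\sigma\sum_{j\le J}2^{j-1}s_j.$$
We verify Case II.

- If $k\ge2$, then $s_j\ge3\cdot2^{j-1}-2$, so the sum is at least $m^2$. Hence $a\le mt-m^2t^2\le1/4$, and $t<1/5$.
- If $k=1$ and $J\ge3$, the sum is $m(2m+1)/3$. Since $t>7\sigma$, equation (3) gives $\sigma>(1+26/49)t^2>3t^2/2$. Again $a\le mt-m^2t^2\le1/4$, and $t<1/7$.
- If $k=1$ and $J=2$, put $\xi=\sigma/t$. Then $t=\xi/(2-4\xi+5\xi^2)$ and $a=t(3-7\xi)$. The bounds $a\le1/4$ and $t+3a\le1$ become $33\xi^2-16\xi+2\ge0$ and $26\xi^2-14\xi+2\ge0$. Both discriminants are negative.

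**Step 2: privacy.** Let $0\le s\le1$. The comb $C_j$ has length $4ka_j+2b_j$. After a shift by $1-s$, each of the $2k-2$ inner pairs of consecutive teeth overlaps in length $[2a_j-s]_+$. Each of the two outer pairs overlaps in length $\min\{a_j+b_j,[2a_j-s]_+\}$. Subtracting these overlaps from the length gives
$$\Delta_{\mathbf 1_{C_j}}(1-s)\le2a_j+2k\min\{s,2a_j\}-2\min\{s,2a_{j+1}\}.$$
The defect is subadditive, and the weighted sum telescopes:
$$\Delta_{f_T}(1-s)\le2(1-s)+2\sum_jk^{-j}a_j+2\min\{s,2a\}\le2+2\sum_jk^{-j}a_j.$$
The right side equals $\delta(T)\int f_T$. Negative shifts follow by symmetry.

**Step 3: distortion.** Direct integration gives
$$\int_{-T}^T(|x|-T)\,dx+\omega=\mu,\qquad
\int_{C_j}(|x|-T)\,dx+2a_j\omega=b_j^2-2tb_j+2\sigma a_j.$$
Interchanging sums,
$$\sigma\sum_jk^{-j}a_j=\sum_jk^{-j}b_j\sigma s_j=\sum_jk^{-j}b_j(t-b_j).$$
Therefore
$$\int\bigl(|x|-T+\omega\delta(T)\bigr)f_T=2\mu-\sum_jk^{-j}b_j^2=0.$$
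The distortion is thus $T-\omega\delta(T)$.

**Step 4: reduction of the converse to a routing.** Define the function of period one
$$v(r)=\omega-\sum_{j\in\mathbb Z}[T-|r+j|]_+=\min\{\operatorname{dist}(r,\mathbb Z),\,t,\,1-t\}-c.$$
Its integral over a period is $\mu$. We will construct a routing such that
$$o(x)\le[x+T]_+,\qquad i(y)\ge q_0-[T-1-y]_+,\tag{10}$$
$$\sum_{j\in\mathbb Z}S(r+j)=v(r).\tag{11}$$
Given such a routing, put
$$d(x)=[T-|x|]_+-o(x)+i(x-1).$$
Condition (10) gives $d\ge0$. It also forces $g=0$ for $x<-T$ and $g=1$ for $y>T-1$, so $d$ vanishes outside $[-T,T]$. By (11) and telescoping, $\sum_jd(r+j)=\omega-q_0$.

Thus $\varphi(x)=\sum_{j\ge0}d(x-j)$ takes values in $[0,\omega-q_0]$ and gives $B(x)=[T-|x|]_+$. Halving $\lambda$ and $\varphi$, Proposition 2 yields
$$D^*(0,\delta)\ge T-\omega\delta\qquad\text{for all }\delta.\tag{12}$$
When $t=0$, we have $v=0$ and may take $\lambda=0$. Assume from now on that $t>0$.

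Partition the line into:

- the $2k$ teeth $j+[-a,a]$, for $-k\le j\le k-1$;
- the rays $(-\infty,-k-1+a]$ and $[k-a,\infty)$;
- the $2k+1$ gaps between these pieces.

In both cases we will have $G\le\min\{2a,1-2a\}$, so only adjacent pieces interact. Set $g=1$ inside the right ray and $g=0$ inside the left ray. Unless stated otherwise, set $g=1$ from a tooth or ray to a gap, and $g=0$ from a gap to a tooth or ray. Then $S=0$ on the rays.

The reflection
$$g(x,y)\longmapsto1-g(-1-y,-1-x)$$
preserves these rules, sends $S(x)$ to $S(-1-x)$, and exchanges the two inequalities in (10). We construct the right end and obtain the left end by this reflection. At the right end we measure coordinates from $k-1$, so that $T-1$ has coordinate $t$.

**Step 5: the routing in Case I.** Here $a=c$ and $c^2=2k\mu$. Put $G=1-c-t$. Since $c<t(1-t)$ and $t+3c>1$, we have $0<G\le\min\{2c,1-2c\}$. Take $\lambda$ constant on $(0,G)$, with $q_0=2\mu/G$. The identity
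$$(t-c)(1-t-c)=\mu+c^2=(2k+1)\mu$$
gives $q_0=2(t-c)/(2k+1)\le t-c$.

On a tooth, $-v/(2k)$ is concave with integral $\mu$. On a gap, $v/(2k+1)$ is concave with integral $\mu$. Lemma 1 therefore gives $S=v/(2k)$ on each tooth and $S=v/(2k+1)$ on each of the $2k-1$ inner gaps.

Inside the last gap $(c,1-c)$, set $g(x,y)=1$ if $x-y<G(y-c)/(t-c)$, and $g(x,y)=0$ otherwise. Then
$$i(y)=q_0\min\Bigl\{1,\frac{y-c}{t-c}\Bigr\},\qquad o(x)=q_0\frac{x-c}{1-2c}.$$
Since $q_0\le t-c$, the second inequality in (10) holds on this gap and is trivial to its left.

On this gap, $S$ is a triangle with apex at $t$ and area $\mu$. Its reflection has apex at $1-t$. Their sum is the symmetric trapezoid $2v/(2k+1)$. This proves (11).

**Step 6: the routing in Case II.** Define
$$Q(w)=\sum_{j\ge1}2^j[b_j-(2k)^jw]_+,\qquad w\ge0.$$
This function is convex and decreases strictly from $2a$ to zero on $[0,c/(2k)]$. Let $q$ be its inverse on that interval, extended by zero, and put $\lambda=-q'$. This is a kernel with
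$$G=2a,\qquad q_0=c/(2k)\le t,\qquad\int q=\int Q=\mu.$$
Since $b_{j+1}=[b_j-(2k)^j\sigma]_+$,
$$Q(w)=2[c-2kw]_++2Q(\sigma+2kw).\tag{13}$$

Put $\alpha(y)=y+Q(t-y)$ on $[0,t]$. Let $\beta$ be its inverse, extended by the value $t$ beyond $t+2a$. Then $\beta$ is concave and nondecreasing on $[0,\infty)$. Substituting $w=(c-y)/(2k)$ in (13), for $0\le y\le c$, gives $Q(w)=2\alpha(y)$. Hence
$$\beta(a)=c,\qquad2k\,q(2r)=c-\beta(r)\quad(0\le r\le a).\tag{14}$$

Inside each tooth other than the first and the last, use coordinates centered on the tooth and set $g=\mathbf 1\{x+y<0\}$. This gives $S(r)=-q(2|r|)$.

Treat the last tooth and the last gap as a single piece $(-a,1-a)$. Inside it, set $g(x,y)=1$ if
$$x+y<0,\qquad\text{or}\qquad x>0\ \text{ and }\ y>\beta(x),$$
and set $g=0$ otherwise. Because $t+2a\le1-a$, this formula also agrees with the prescribed values on pairs entering or leaving the piece.

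For $x<0$ we again have $S(x)=-q(2|x|)$. For $x>0$,
$$i(x)=q_0-\min\{q_0,[t-x]_+\},\qquad o(x)=q(2x)+q_0-\min\{q_0,t-\beta(x)\}.$$
The first formula and $q_0\le t$ prove the second inequality in (10). If $x\le t-q_0$, then $\beta(x)=x$. Otherwise $\beta(x)\ge t-q_0$. In both situations,
$$S(x)=-q(2x)+e(x),\qquad e(x):=\min\{x,t\}-\beta(x).$$
The function $e$ vanishes beyond $t+2a$, and $\int e=\int Q=\mu$.

For $0\le r\le a$, equation (14) now gives
$$\sum_jS(r+j)=-2k\,q(2r)+e(r)=v(r).$$
Reflection gives the same identity on $[-a,0]$.

It remains to realize on each inner gap the function
$$N(u)=\frac{v(u)-e(u)-e(1-u)}{2k-1}=\frac{\beta(u)+\beta(1-u)-t-c}{2k-1},\qquad a<u<1-a.$$
The second equality uses $t<1/2$. This function is concave and vanishes at both endpoints. Integrating over a period gives
$$(2k-1)\int N=\mu+2k\mu-2\mu,$$
so $\int N=\mu$. Lemma 1 supplies the required routing, and (11) follows.

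**Step 7: the range of $\delta$.** We show that $a\to0$ as $t\to0$ or $t\to1$. Since $b_j\le a_j\le2^{1-j}a$, this makes $\delta(T)$ continuous at the integers.

As $t\to1$, we have $a=c<t(1-t)$. As $t\to0$ with $k\ge2$, the bound $4^{J-1}t<1$ gives $a\le2^Jt\le2\sqrt t$. For $k=1$,
$$a\le mt-\tfrac23m^2\sigma\le\frac{3t^2}{8\sigma}.$$
Here $\sigma/t^2\to\infty$. Otherwise $b_j/t\to1$ for every $j$ along a subsequence on which $\sigma/t^2$ is bounded, contradicting (3).

We have $\delta(1)=1/2$ and $\delta(T)\to0$ as $T\to\infty$. By (1), any optimal noise at $\delta(T)$ is supported in $[-T,T]$. Since $f_T$ is positive throughout its support interval, different radii give different values of $\delta$. The map is therefore a decreasing bijection.

Finally, let $\delta\ge1/2$. Mix an atom at zero of mass $2\delta-1$ with the uniform law on $[-1,1]$. The defect is at most $\delta$ and the distortion is $1-\delta$. This matches (12) at $T=1$. ∎

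### E. Proof of Corollary 1

We have
$$T-\omega\delta=T-T^2\delta-\mu\delta\le\frac1{4\delta}-\mu\delta.$$
If $T$ is not an integer, then $\mu>0$. If $T$ is an integer, then $\delta=1/(2T)$ and $D^*=1/(4\delta)$.

At $t=1/2$, we have $b_2=0$ and $c=\sqrt{k^2+k/2}-k$. Substitution gives $\delta=1/(2k+1)$ and the stated distortion.

If the number of combs stayed bounded along a sequence $t\downarrow0$, then (3) would give $\sigma=O(t^2)$. Every fixed $b_j$ would then eventually be positive, a contradiction. ∎

### F. Proof of Theorem 2

**Step 1: parameters.** The function $\psi$ is positive on $(0,p]$. Beyond $p$, its slope is $-(1-\theta^{n+1})$ or $-1$.

The left side of (6) increases strictly with $p$. The right side is nonincreasing, because $\psi(L-r)$ increases with $p$ wherever it is negative. At $p=0$ only the right side is positive, and at $p=1$ only the left side is. So the root is unique and continuous in $\tau$. It is nonincreasing in $\tau$, since $\psi$ is nondecreasing in $\tau$. Also $p<G<L$, which gives $0<c<\gamma<1/2$.

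Assume $\tau\ge p$. Take the constant kernel $\lambda=\lambda_0$ on $(0,G)$ determined by
$$\mu=\frac{\lambda_0G^2}2=\frac1{m_{n+1}}\int[\psi]_+=\frac1{m_n}\int[-\psi]_+.$$
We have $G\le p/(1-\theta)$ and $\psi(p)=\theta m_{n+1}p$. Concavity gives $\int[\psi]_+\ge G\psi(p)/2$, so $\lambda_0\ge\theta(1-\theta)$. By (5),
$$m_n\lambda_0\ge\theta(1-\theta^n)\ge\tfrac14.\tag{15}$$
Since $\int[-\psi]_+\le c^2/2$, it follows that $G\le2c$. Comparing $\psi$ with a tangent at $G$ and using (6) gives $c\le G$. In particular, $2c\le L$ and $G+2c<1$.

If $\tau=p$, then $G=m_{n+2}p$, and (6) reads $c^2=\theta m_nm_{n+2}p^2$. Together with $G+c=(1+p)/2$, this gives (8). At this point $\tau<G\le2c$, so all slightly larger $\tau$ are admissible too.

Fix an admissible $\tau$ for the rest of the proof.

**Step 2: privacy.** Write $j(x)=\lceil|x|-\gamma\rceil$, and call $l+[-c,c]$ tooth $l$. Let $y=x+1-s$ with $0\le s\le1$. By (5), $m_{n+1}/m_n\le2-\theta\le e^\varepsilon$.

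If $|y|\le T$, the difference $f(x)-e^\varepsilon f(y)$ can therefore be positive only when $j(y)=j(x)+1$, the point $x$ lies in a tooth $l\ge0$, and $y$ lies in no tooth. It then equals $\theta^{n+l}$. For each $l<n$, such points $x$ have measure at most $\min\{s,G\}$. If $y>T$, the difference is $f(x)$.

Consequently,
$$\Delta_f(1-s)\le m_n\int_{T-1+s}^T\theta^{j(x)}dx+\theta^nm_n\min\{s,G\}+\theta^{2n}W(s)+\theta^{2n+1}[\tau-G]_+.\tag{16}$$
Here $W(s)$ is the measure of the points $x$ in tooth $n$ for which $y$ misses the part of tooth $n+1$ that lies below $T$. At $s=0$, the right side of (16) equals $\int_{T-1}^Tf$.

For $s\le G$, the condition $\tau\le2c$ gives $W(s)=2c-[\tau-G]_+$. It also gives $\tau+s<1$, so the first term decreases at rate $m_n\theta^n$. The right side of (16) is thus constant on $[0,G]$.

For $s>G$, the second term is constant and $W$ grows at rate at most one. The first term decreases at rate at least $m_n\theta^{n+1}\ge\theta^{2n}$. Hence $\Delta_f(1-s)\le\int_{T-1}^Tf$ for all $s\in[0,1]$. Symmetry completes the proof of privacy.

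**Step 3: distortion.** Define
$$R(y)=\sum_{l\ge0}\theta^l[T-y-l]_+,\qquad\nu=\theta R(\gamma).$$
Summing gives $\kappa=T-(e^\varepsilon-1)\nu$. Set
$$\varphi_0(x)=\bigl(\nu-\theta R(x+1)\bigr)\mathbf 1\{x>-L\},\qquad B_0(x)=\varphi_0(x)-e^\varepsilon\varphi_0(x-1).$$
The function $\varphi_0$ is nondecreasing and equals $\nu$ on $[T-1,\infty)$. Since $\tau\le L$, the slope of $R$ is $-m_{n+1}$ on $(0,\gamma+\tau)$ and $-m_n$ on the next unit interval. Therefore
$$\varphi_0(u-L)=\theta m_{n+1}u-\theta^{n+1}[u-\tau]_+\qquad(0\le u\le1).\tag{17}$$

The recursion $R(x)=[T-x]_++\theta R(x+1)$ gives, for $x\ge0$,
$$B_0(x)=\kappa-\min\{x,T\}-m_{n+1}[\gamma-x]_+.$$
Also $B_0(-x)=\varphi_0(-x)$ for $x\ge0$. Hence
$$B_0(x)+B_0(-x)=\kappa-\min\{|x|,T\}+\psi(L-|x|)\mathbf 1\{|x|<L\}.\tag{18}$$

Integrate (18) against $f$. The difference $f(x)-e^\varepsilon f(x+1)$ equals $-(1-\theta)m_n$ on $(-L,-\gamma)$, zero on $(-\gamma,T-1)$, and $f(x)$ beyond $T-1$. So the left side integrates to
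$$2\nu\int_{T-1}^Tf-2(1-\theta)m_n\int_0^p\psi.$$
The $\psi$ term on the right integrates to
$$2\Bigl(\theta m_n\int_0^p\psi+m_n\int_p^G\psi+m_{n+1}\int_G^L\psi\Bigr)=-2(1-\theta)m_n\int_0^p\psi,$$
where we used (6). Thus $\mathbb E|Z|=\kappa-2\nu\delta$, as claimed.

**Step 4: the routing.** We now cancel the $\psi$ term in (18). Write each $x>-L$ as $x=j+u-L$, with $j\ge0$ an integer and $0<u\le1$. Call $j$ its *layer*. In each layer, $(0,G)$ is the *gap* and $(G,G+2c)$ is the *tooth*. Set $g=0$ except as follows.

*The tail.* Set $g(x,y)=1$ whenever $x>n+G-L$. In this region $i=o=q_0$.

*The gaps of layers $0,\dots,n$.* Set $g=1$ on entering pairs. For $a\in(0,G)$, let $\chi_a$ be the triangle of height one on $[0,G]$ with apex at $a$. Inside a gap, the routing $g(x,y)=\mathbf 1\{\chi_a(y)>\chi_a(x)\}$ gives
$$i(u)=q_0\min\{u/a,1\},\qquad o(u)=q_0\frac{[u-a]_+}{G-a},\qquad S=q_0\chi_a.$$
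On $[0,G]$, the function $\psi/m_{n+1}$ is concave, vanishes at both ends, and has area $\mu=q_0G/2$. It is therefore a convex combination of the functions $q_0\chi_a$ with $a=p$ and, if $\tau<G$, with $a=\tau$. Use the same combination of routings, so that $S=\psi/m_{n+1}$.

The initial slope of $S$ is $\theta$, its final slope is at least $-1$, and all apexes lie in $[p,\min\{\tau,G\}]$. These facts give
$$q_0\le\theta\min\{\tau,G\},\qquad o(u)\le[u-p]_+,\qquad i(u)\ge q_0-\theta[\tau-u]_+.\tag{19}$$

*The teeth of layers $0,\dots,n-1$.* Their leaving pairs have $g=1$, and their entering pairs have $g=0$. Put
$$N(u)=-\frac{\psi(L-|u-L|)}{2m_n}.$$
This function is nonnegative and has integral $\mu$. By (15), $N^*$ has slope at least $-1/(4m_n)\ge-\lambda_0$. So $N^*-q$ is nondecreasing on $[0,G]$ and nonnegative on $[G,2c]$. Its integral is zero, which proves (2). Lemma 1 gives $S=-N$ on these teeth.

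Everywhere else, $S=0$.

**Step 5: the certificate.** Define
$$\varphi(x)=\varphi_0(x)-o(x)-\sum_{l\ge0}\theta^lS(x+l)\qquad(x>-L),$$
and $\varphi=0$ elsewhere. Equivalently,
$$\varphi(x)=\varphi_0(x)-i(x)-\sum_{l\ge1}\theta^lS(x+l)\qquad(x>-L).\tag{20}$$
These two expressions show that $B=B_0$ outside layer zero. In layer zero, $B_0-B=\sum_{l\ge0}\theta^lS(x+l)$. This equals $\psi(L-|x|)$ on $(-L,-c)$, half of that on $(-c,c)$, and zero elsewhere. By (18),
$$B(x)+B(-x)=\kappa-\min\{|x|,T\}.$$

It remains to prove that $0\le\varphi\le\Lambda:=\nu-q_0$.

For the lower bound, first take $u<G$ and $j\le n$. In (20), increasing $j$ increases $\varphi_0$, leaves $i$ unchanged, and decreases the sum. So the minimum is at $j=0$. There, (17) and (19) give
$$\varphi=m_{n+1}[u-p]_+-o(u)\ge0.$$
At all other points the sum in (20) is nonpositive, and
$$\varphi\ge\varphi_0(G-L)-q_0\ge\theta m_nG-q_0\ge0.$$

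For the upper bound, write
$$\Lambda-\varphi(x)=\theta R(x+1)+i(x)-q_0+\sum_{l\ge1}\theta^lS(x+l).$$
In the tail this is nonnegative, because $i=q_0$ and the sum vanishes. In the gap of layer $n$, we have $R(x+1)=[\tau-u]_+$, so it is nonnegative by (19). For $j<n$,
$$\theta R(x+1)\ge\theta\tau m_{n-j}\ge q_0m_{n-j}.$$
The remaining terms total at least $-q_0m_{n-j}$, since $S\ge-q_0$ everywhere and $S\ge0$ from layer $n$ onward.

Proposition 2 now gives $D^*(\varepsilon,\delta)\ge\kappa-2\nu\delta$, which matches Step 3.

Finally, $T$ increases strictly with $\tau$, and (1) forces every optimizer to be supported in $[-T,T]$. Different admissible values of $\tau$ therefore give different values of $\delta$. By continuity, the admissible interval from Step 1 maps onto an interval of positive length. ∎

### G. Proof of Corollary 2

As $n\to\infty$, the function $\psi$ converges uniformly in $(u,p,\tau)$ to
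$$\min\Bigl\{\frac{\theta u}{1-\theta},\ \frac p{1-\theta}-u\Bigr\}.$$
The limit of (6) reads $c=\sqrt\theta\,G$, with $G=p/(1-\theta)$. Its unique solution is $p=\bar p$ and $c=(1-\bar p^2)/4$. The roots converge to these values uniformly in $\tau$.

Thus every compact subinterval of $(\bar p,(1-\bar p^2)/2)$ is admissible for large $n$. With $D_0=\sqrt\theta/(1-\theta)$, integration of (7) gives
$$\delta=(1+o(1))\,\frac{\theta^n\bigl(1-(1-\theta)\tau\bigr)}{2D_0}.$$
Increasing $n$ by one shifts $\ln(1/\delta)$ by $\varepsilon+o(1)$, and the resulting intervals are eventually disjoint. This proves (9).

At the points (8), we have
$$\delta_n=\Theta(\theta^n),\qquad\kappa_n=D_0+O(\theta^n),\qquad\nu_n=\frac n{e^\varepsilon-1}+O(1),$$
with constants depending on $\varepsilon$. For $\delta\in[\delta_{n+1},\delta_n]$, the certificate gives the lower bound $\kappa_n-2\nu_n\delta$. Mixing the two optimal noises gives an upper bound. Both bounds equal
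$$D_0-\frac{2n\delta}{e^\varepsilon-1}+O(\delta).$$
Substituting $n=\varepsilon^{-1}\ln(1/\delta)+O(1)$ completes the proof. ∎

### H. Proof of Corollary 3

In both constructions, $\lambda>0$ on $(0,G)$. For an optimal noise, (1) forces $\mathbb E|Z|=\mathbb E\min\{|Z|,T\}$. It also forces $\Delta_P(\pm(1-s))=\delta$ for almost every $s\in(0,G)$.

Suppose that this noise consists of an atom at zero and an even density $f$ that is nonincreasing in $|x|$. Let $r\le T$ be its support radius. Since $\Delta_P(1)<1$, we have $2r\ge1$.

For $h>0$, the difference $f(x)-e^\varepsilon f(x+h)$ can be positive only if $x+h>0$. Its positive part is therefore nondecreasing in $h$. For $0<h_1<h_2\le1$, that positive part increases strictly for $x\in(r-h_2,r-h_1)$. The atom contributes a constant to the defect. Hence $\Delta_P$ is strictly increasing on $(0,1]$, a contradiction. ∎
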